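\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\parskip \baselineskip
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\kl}{kl}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{On the maximum depth of multi-row and corner cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poirrier and Yu showed that split cuts have depth at most one on full-dimensional formulations, and asked for a priori bounds for other families of cuts. We determine the largest depth that can be reached on a full-dimensional formulation by $k$ rounds of disjunctive cuts with $t$ rows and $m \leq 2^t$ terms. As $m \to \infty$, uniformly in $k$ and $t$, it is
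\[
(1+o(1)) \, \sqrt{kt} \left( \frac12 - h^{-1}\!\left(1 - \frac{\log_2 m}{t}\right) \right),
\]
where $h$ is the binary entropy function. The matching examples are cones built from covering codes. With $k=1$ and $t=n$, the same expression gives the largest depth of the integer hull of a full-dimensional polyhedron with at most $m$ facets in $\R^n$, up to an additive $o(1)$. We also show that the largest depth of a corner polyhedron, over full-dimensional cones given by a square integer matrix of absolute determinant between $1$ and $\Delta$, is $\Theta(\sqrt{\log\log\Delta})$.
\end{abstract}

\section{Introduction}

Most general-purpose cutting planes are derived from a disjunction. In the framework of Balas~\cite{Balas}, one takes a polyhedron that is lattice-free (i.e., has no integer point in its interior), and uses the fact that every integer point lies on or beyond one of its facets. The simplest choice gives the split cuts of Cook, Kannan and Schrijver~\cite{CKS}. Following Andersen, Louveaux, Weismantel and Wolsey~\cite{ALWW}, much attention has gone to multi-row cuts, which use more complex sets. Their cost is governed by three parameters: the number $t$ of rows, the number $m$ of facets of the lattice-free set, and the number $k$ of rounds.

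What these parameters buy has mostly been measured by approximation factors and by rank. Averkov, Basu and Paat~\cite{ABP} studied how many facets are needed to approximate a corner polyhedron. Bodur, Del Pia, Dey and Molinaro~\cite{BDDM} and Dash and Dubey~\cite{DD} gave lower bounds on the number of rounds needed to reach the integer hull.

Poirrier and Yu~\cite{PY} proposed a different measure. The \emph{depth} of a cut is the supremum, over the points that it removes, of their distance to the boundary of the formulation. For full-dimensional formulations in $\R^n$, they proved that split cuts have depth at most $1$ and that every valid cut has depth at most $\sqrt{(n+1)/2}$. They also built cones with $2^{n-1}$ facets on which the depth approaches $\sqrt{n+3}/2$. This leaves a wide range between split cuts and the integer hull. They asked for a priori bounds for the families in between, and in particular for a bound in terms of the lattice-free set.

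For a single round, the order of magnitude can be read from known results. By randomized rounding~\cite{RT}, a lattice-free polyhedron with $m$ facets has inradius $O(\sqrt{\log m})$. Chandrasekaran and Vempala~\cite{CV} showed that random lattice-free polytopes reach $\sqrt{\frac16 \log(m/n)}$ when $1000n \leq m \leq 2^n$. These bounds leave the leading constant open, and with it the role of $t$. For $k$ rounds, adding up the one-round bound only gives $O(k \sqrt{\log m})$.

We determine the dependence on all three parameters, for full-dimensional formulations and large $m$. Let $h$ be the binary entropy function in bits, let $h^{-1}$ take values in $[0,\frac12]$, and for $m \leq 2^t$ let
\begin{equation}
\rho(t,m) := \sqrt{t} \left( \frac12 - h^{-1}\!\left(1 - \frac{\log_2 m}{t}\right) \right).
\label{eq:rho}
\end{equation}
This equals $\frac12\sqrt{\log_2 m}$ when $m = 2^t$, and increases to $\sqrt{\frac12 \ln m}$ as $t$ grows. In Section~\ref{sect:depth}, we show that the largest depth of the integer hull of a polyhedron with at most $m$ facets in $\R^n$ is $\rho(n,m)+o(1)$. In particular, no example as deep as the one in~\cite{PY} can have fewer than $2^{(1-o(1))n}$ facets. In Section~\ref{sect:bounds}, we prove our main result: the largest depth after $k$ rounds of $t$-row, $m$-term disjunctive cuts is $(1+o(1))\sqrt{k}\,\rho(t,m)$. Thus, in the extremal case, it is the \emph{square} of the depth that adds up over rounds. In Section~\ref{sect:corner}, we turn to corner relaxations, on which~\cite{PY} computes depth in closed form. We bound the depth of all their cuts by $O(\sqrt{\log\log\Delta})$, where $\Delta$ bounds the determinant of the basis, and show that our bound is asymptotically within a factor $1.18$ of the truth. Open questions are collected in Section~\ref{sect:conclusion}.

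\section{Depth and number of facets}
\label{sect:depth}

We first recall the definition from~\cite{PY}, in the full-dimensional case. We write $\norm{\cdot}$ for the $L^2$ norm and $B(x,r)$ for the corresponding closed ball.

\begin{definition}
Let $P \subseteq \R^n$ be a full-dimensional convex set. For $x \in P$ and $S \subseteq P$,
\[
\depth_P(x) := \sup\{ r : B(x,r) \subseteq P \}, \qquad
\depth_P(S) := \sup_{x \in P \setminus S} \depth_P(x),
\]
with $\depth_P(P) := 0$. The integer hull of $P$ is $P_I := \conv(P \cap \Z^n)$.
\end{definition}

We say that $X \subseteq \R^n$ \emph{surrounds} $x$ if $\sup_{q \in X} c^T q \geq c^T x$ for all $c \in \R^n$.

\begin{lemma}
(i) If $X$ is compact and surrounds $x$, then $x \in \conv(X)$. (ii) If $r \geq 0$ and $P \cap \Z^n$ surrounds every point of depth greater than $r$, then $\depth_P(P_I) \leq r$.
\label{lemma:sep}
\end{lemma}
\begin{proof}
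A point surrounded by $X$ lies in the closure of $\conv(X)$, which gives (i). For (ii), the points of depth greater than $r$ form an open set, and the convex set $P_I$ has the same interior as its closure.
\end{proof}

It is convenient to rewrite~\eqref{eq:rho}. For $0 \leq v \leq \frac14$, let
\[
J(v) := \left(1 - h\left(\tfrac12 + \sqrt v\right)\right) \ln 2 = \sum_{j \geq 1} \frac{(4v)^j}{2j(2j-1)}.
\]
The series shows that $J$ is increasing and convex, with $J(0)=0$, $J(\frac14) = \ln 2$, $J' \geq 2$ and $J(v) \leq 2v + 4v^2$. Let $\phi$ be the inverse of $J$, extended by $\phi(s) := \frac14$ for $s > \ln 2$, and define
\[
R_t(\ell) := t \, \phi(\ell/t).
\]
Then $\rho(t,m)^2 = R_t(\ln m)$, and we use this identity to define $\rho(t,m) = \sqrt t/2$ for $m > 2^t$. The function $\phi$ is concave and $\frac12$-Lipschitz. Hence $R_t(\ell)$ is nondecreasing in $t$ and $\ell$, is $\frac12$-Lipschitz in $\ell$, and satisfies
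\begin{equation}
\frac{\ell}{2} - \frac{\ell^2}{2t} \leq R_t(\ell) \leq \frac{\ell}{2},
\qquad\qquad
R_t(\ell) \geq \frac{\ell}{3} \quad \text{if } \ell \leq t \ln 2.
\label{eq:R}
\end{equation}
Throughout, $\lambda := \ln m$ and $\varepsilon_m := (\ln \lambda)/\sqrt{\lambda}$ for $m \geq 3$. All implied constants are absolute. Since $\rho(t,m)^2 \leq \lambda/2$, we may assume that $m$ is large when proving a lower bound of the form $\rho(t,m) - O(\varepsilon_m)$.

The \emph{randomized rounding} of $y \in \R^n$ is the random vector $V$ with mean $y$ and independent coordinates $V_j \in \{\floor{y_j}, \ceil{y_j}\}$. For $a \in \R^n$, the variance of $a^T V$ is at most $\norm{a}^2/4$, and Hoeffding's inequalities~\cite{Hoeffding} state that
\begin{equation}
\E\, e^{a^T(V-y)} \leq e^{\norm{a}^2/8},
\qquad
\Pr\left[a^T(V-y) > u \norm{a}\right] \leq e^{-2u^2} \quad (u \geq 0).
\label{eq:hoeffding}
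\end{equation}

The next lemma finds a nearby point in one of $m$ convex sets that cover the lattice. Its proof refines the entropy argument that Impagliazzo, Moore and Russell~\cite{IMR} gave for Chang's inequality. The vector $w$ will only be needed for multiple rounds.

\begin{lemma}
Let $C_1, \ldots, C_m \subseteq \R^t$ be convex sets that cover a translate of $\Z^t$. Let $x, c, w \in \R^t$ and $0 < \tau \leq 1$. There exists $\delta$ such that $x + \delta \in \bigcup_i C_i$ and
\begin{equation}
\begin{gathered}
c^T \delta \geq 0, \qquad w^T \delta \leq 2\norm{w}/\tau, \qquad \norm{\delta}_\infty \leq 2, \\
\norm{\delta} \leq \tau + \sqrt{\rho(t,m)^2 + \ln(2/\tau^2)}.
\end{gathered}
\label{eq:move}
\end{equation}
\label{lemma:entropy}
\end{lemma}
\begin{proof}
We assume without loss of generality that $\norm{c} = 1$, that the covered set is $\Z^t$, and that $y := x + \tau c \in [0,1]^t$. Let $V$ be the randomized rounding of $y$, and let $F$ be the event that $c^T V \geq c^T x$ and $w^T(V-y) \leq \norm{w}/\tau$. By the inequalities of Cantelli and Chebyshev,
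\[
\Pr[F] \geq \frac{4\tau^2}{1+4\tau^2} - \frac{\tau^2}{4} \geq e^{-\ell}, \qquad \text{where } \ell := \ln(2/\tau^2).
\]
We partition $F$ into events $F_i$ according to the first set $C_i$ that contains $V$, and discard those of probability zero. Let
\[
\pi_i := \Pr[F_i \mid F], \qquad q^i := \E[V \mid F_i], \qquad \bar q := \E[V \mid F] = \sum_i \pi_i q^i.
\]
By convexity, $q^i \in C_i$, and each $\delta = q^i - x$ satisfies the first three conditions of~\eqref{eq:move}. It remains to find an $i$ with $\norm{q^i - y}^2 \leq R_t(\lambda) + \ell$.

Let $\kl(a,b)$ be the relative entropy, in nats, between Bernoulli distributions of means $a$ and $b$. The law of $V$ given $F_i$ has relative entropy $\ln(1/\Pr[F_i])$ with respect to the law of $V$. Since the latter is a product, this is at least $\sum_j \kl(q^i_j, y_j)$, by subadditivity of entropy. Averaging over $i$ yields
\begin{equation}
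\sum_j \sum_i \pi_i \kl(q^i_j, y_j) \leq \sum_i \pi_i \ln\frac{1}{\pi_i} + \ell \leq \lambda + \ell.
\label{eq:budget}
\end{equation}
The same argument for $F$, with Pinsker's inequality $\kl(a,b) \geq 2(a-b)^2$, gives $\norm{\bar q - y}^2 \leq \ell/2$.

Now let $v_j := \sum_i \pi_i (q^i_j - \bar q_j)^2$ and $b_j := (\bar q_j - \frac12)^2$. As a function of $a$, $\kl(a,y_j)$ differs from $J((a-\frac12)^2)$ by an affine function. Therefore
\begin{align*}
\sum_i \pi_i \kl(q^i_j, y_j) - \kl(\bar q_j, y_j)
&= \sum_i \pi_i J\left((q^i_j - \tfrac12)^2\right) - J(b_j) \\
&\geq J(v_j + b_j) - J(b_j) \; \geq \; J(v_j),
\end{align*}
because $J$ is convex and $J(0)=0$. (If $y_j \in \{0,1\}$, all these expressions vanish.) By~\eqref{eq:budget}, $\sum_j J(v_j) \leq \lambda + \ell$, so Jensen's inequality gives $\sum_j v_j \leq R_t(\lambda+\ell) \leq R_t(\lambda) + \ell/2$. We conclude that
\[
\sum_i \pi_i \norm{q^i - y}^2 = \sum_j v_j + \norm{\bar q - y}^2 \leq R_t(\lambda) + \ell. \qedhere
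\]
\end{proof}

For the lower bounds, we need lattice-free sets with few facets and large inradius. A random covering code~\cite{CHLL} gives few half-spaces that cover $\{0,1\}^N$. To cover all of $\Z^N$, we add a ballot condition, which only costs a polynomial factor.

\begin{lemma}
Let $m$ be large and $m \leq 2^t$. There exist $N \leq t$, $\theta > 0$ and $\mathcal{C} \subseteq \{-1,1\}^N$ with $|\mathcal{C}| \leq m$ such that
\[
f(z) := \max_{a \in \mathcal{C}} a^T\left(z - \tfrac12 \one\right) \geq \theta \quad \text{for all } z \in \Z^N,
\]
and $\theta/\sqrt{N+1} \geq \rho(t,m) - O(\varepsilon_m)$.
\label{lemma:code}
\end{lemma}
\begin{proof}
We set $N := \min\{t, \ceil{\lambda^2}\} \geq \lambda$ and
\[
\lambda' := \lambda - 4\ln(N+1), \qquad d := \ceil{N/2 - \sqrt{N R_N(\lambda')}}, \qquad \theta := N/2 - d.
\]
By~\eqref{eq:R}, $R_N(\lambda) \geq R_t(\lambda) - \frac12$, so $R_N(\lambda') \geq \rho(t,m)^2 - O(\ln\lambda)$. We also have $\rho(t,m)^2 \geq \lambda/3$ and $R_N(\lambda') \leq N/4$. It follows that $0 \leq d < N/2$ and
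\[
\frac{\theta}{\sqrt{N+1}} \geq \sqrt{R_N(\lambda')} - \frac{2}{\sqrt N} \geq \rho(t,m) - O(\varepsilon_m).
\]

Call $\epsilon \in \{-1,1\}^N$ a \emph{ballot sequence} if it has exactly $d$ negative entries and all its partial sums $\Sigma_j := \epsilon_1 + \cdots + \epsilon_j$ are nonnegative. The number of ballot sequences is $\binom Nd - \binom{N}{d-1} \geq \binom Nd/(N+1)$. Moreover, $\binom Nd \geq 2^{Nh(d/N)}/(N+1)$ and $(\theta/N)^2 \leq \phi(\lambda'/N)$. Thus a uniformly random sequence is a ballot sequence with probability at least
\[
\frac{e^{-N J((\theta/N)^2)}}{(N+1)^2} \geq \frac{e^{-\lambda'}}{(N+1)^2} = \frac{(N+1)^2}{m}.
\]
Let $\mathcal{C}$ consist of $m$ independent uniform vectors. A fixed signed permutation of the coordinates maps none of them to a ballot sequence with probability at most $e^{-(N+1)^2}$. There are $2^N N! < e^{N^2}$ signed permutations, so we can fix $\mathcal{C}$ such that each of them maps some $a \in \mathcal{C}$ to a ballot sequence.

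Given $z \in \Z^N$, take a signed permutation that maps $z - \frac12\one$ to a vector $u$ with $u_1 \geq \cdots \geq u_N \geq \frac12$. It maps some $a \in \mathcal{C}$ to a ballot sequence $\epsilon$. Summing by parts,
\[
a^T\left(z - \tfrac12\one\right) = \epsilon^T u = \sum_{j<N} \Sigma_j (u_j - u_{j+1}) + \Sigma_N u_N \geq \frac{N-2d}{2} = \theta. \qedhere
\]
\end{proof}

\begin{theorem}
Let $3 \leq m \leq 2^n$. The supremum of $\depth_P(P_I)$, over all full-dimensional polyhedra $P \subseteq \R^n$ with at most $m$ facets, is
\[
\rho(n,m) + O\left( \frac{\ln\ln m}{\sqrt{\ln m}} \right).
\]
\label{thm:facets}
\end{theorem}
\begin{proof}
Let $\tau := \lambda^{-1/2}$ and $r := \tau + \sqrt{\rho(n,m+1)^2 + \ln(2\lambda)}$. By~\eqref{eq:R} and the Lipschitz property, $r = \rho(n,m) + O(\varepsilon_m)$. Suppose that a point $x$ of depth greater than $r$ is not surrounded by $P \cap \Z^n$. Then, for some $c$, the set $\{q : c^T q < c^T x\}$ and the closed outer half-spaces of the facets of $P$ cover $\Z^n$. Lemma~\ref{lemma:entropy} gives a point $q \in B(x,r)$ in one of these sets, with $c^T q \geq c^T x$. So $q$ is not in the interior of $P$, a contradiction. The upper bound now follows from Lemma~\ref{lemma:sep}.

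For the lower bound, we apply Lemma~\ref{lemma:code} with parameters $n-1$ and $\floor{m/2}$. This lowers $\rho^2$ by $O(1)$, since $R_{n-1}(\lambda) \geq (n-1)\phi(\lambda/n) \geq R_n(\lambda) - \frac14$. Let
\[
P := \{ (x_0, x) \in \R \times \R^N \; : \; x_0 + f(x) \leq \theta \} \times \R^{n-1-N}.
\]
It has at most $m$ facets, and its integer points satisfy $x_0 \leq 0$. For small $\eta > 0$, this inequality cuts off $(\eta, \frac12\one, 0)$, whose depth is $(\theta - \eta)/\sqrt{N+1}$.
\end{proof}

Note that the example is a rational translated cone that contains integer points. By Theorem~\ref{thm:facets}, for fixed $0 < \gamma \leq 1$, a depth of $\gamma\sqrt n/2$ requires
\[
m \geq 2^{\left(1 - h\left(\frac{1-\gamma}{2}\right) - o(1)\right) n}.
\]
Even half the depth of the cones in~\cite{PY} thus requires about $2^{0.189 n}$ facets.

\section{Bounds on the depth of multi-row cuts}
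\label{sect:bounds}

We now let the formulation be arbitrary, and restrict the cuts instead.

\begin{definition}
A $(t,m)$-disjunction in $\R^n$ is given by a matrix $\Pi \in \Z^{t \times n}$ and closed convex sets $C_1, \ldots, C_m \subseteq \R^t$ that cover $\Z^t$. Its terms are $T_i := \{x : \Pi x \in C_i\}$. For a convex set $P \subseteq \R^n$, let
\[
P^1 := \bigcap \, \conv\Big( \bigcup_i \, (P \cap T_i) \Big),
\]
where the intersection is over all $(t,m)$-disjunctions, and let $P^k := (P^{k-1})^1$. We define $D_k(t,m)$ as the supremum of $\depth_P(P^k)$ over all $n$ and all full-dimensional convex sets $P \subseteq \R^n$.
\end{definition}

Splits are $(1,2)$-disjunctions. A lattice-free polyhedron in $\R^t$ with $m$ facets gives a $(t,m)$-disjunction through its outer half-spaces, so the associated intersection cuts are valid for $P^1$. Our lower bound only uses disjunctions of this kind. Our upper bounds also apply to mixed-integer problems, where some columns of $\Pi$ are required to be zero.

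\subsection{One round}

A disjunction with $t$ rows can involve every variable, but we can satisfy it by moving only $t$ of them. A similar observation underlies the $t$-rounding property of Dash and Dubey~\cite{DD}.

\begin{lemma}
Consider a $(t,m)$-disjunction in $\R^n$ and a point $x$. There is a set $I$ of at most $t$ indices, with $x_j \notin \Z$ for $j \in I$, such that the following holds. For all $c, w \in \R^n$ and $0 < \tau \leq 1$, some $\delta$ supported on $I$ satisfies $x + \delta \in \bigcup_i T_i$ and~\eqref{eq:move}.
\label{lemma:basis}
\end{lemma}
\begin{proof}
Among the columns $j$ of $\Pi$ with $x_j \notin \Z$, let $I$ index a maximal linearly independent set. Then $\Pi(x - \floor{x}) = \Pi u$ for some $u \in \R^I$, so $\Pi(x+\delta) \in \Z^t$ for all $\delta \in \Z^I - u$. If $I$ is empty, we take $\delta = 0$. Otherwise, the convex sets $\{\delta \in \R^I : x + \delta \in T_i\}$ cover a translate of $\Z^I$. We apply Lemma~\ref{lemma:entropy} at the origin of $\R^I$, and use $\rho(|I|,m) \leq \rho(t,m)$.
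\end{proof}

\begin{proposition}
For $3 \leq m \leq 2^t$, we have $D_1(t,m) \leq \rho(t,m) + O(\varepsilon_m)$.
\label{prop:one}
\end{proposition}
\begin{proof}
Let $\tau := \lambda^{-1/2}$ and $r := \tau + \sqrt{\rho(t,m)^2 + \ln(2\lambda)}$. By Lemma~\ref{lemma:basis}, for every disjunction, the compact set $B(x,r) \cap \bigcup_i T_i$ surrounds $x$. Hence $B(x,r) \subseteq P$ implies $x \in P^1$.
\end{proof}

\subsection{Several rounds with few rows}

As in the rank bounds of Chv\'atal, Cook and Hartmann~\cite{CCH}, we protect a point $y$ by a chain of sets. Suppose that the convex sets $Q_S$, for $S \geq 0$, satisfy
\begin{equation}
y \in Q_0, \qquad Q_S \subseteq (Q_{S+\kappa})^1, \qquad Q_S \subseteq B(y, \sqrt{\alpha S}).
\label{eq:chain}
\end{equation}
Since the closure preserves inclusions, $y \in P^k$ whenever $B(y,\sqrt{\alpha k \kappa}) \subseteq P$. By translation, if such a chain exists for all $n$ and all $y \in [0,1]^n$, then $D_k(t,m)^2 \leq \alpha k \kappa$.

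A move from $x$ to $x+\delta$ increases the squared distance to $y$ by
\begin{equation}
\norm{\delta}^2 + 2(x-y)^T \delta.
\label{eq:increase}
\end{equation}
The difficulty is to keep the second term small, independently of the number of earlier moves. Our first method rounds any coordinate that drifts too far from $y$. Once it is integral, Lemma~\ref{lemma:basis} never moves it again.

\begin{proposition}
For all $k$, $t$, $m$ and every integer $M \geq 9$,
\[
D_k(t,m)^2 \leq k \; \frac{(\rho(t,m)+2)^2 + 4(M+1)\sqrt t}{1 - (2M+7)/M^2}.
\]
\label{prop:few}
\end{proposition}
\begin{proof}
Let $\kappa$ be the numerator and $1/\alpha$ the denominator, and fix $y \in [0,1]^n$. Call a coordinate $x_j$ \emph{far} if $x_j \leq -M$ or $x_j \geq M+1$, and let $N(x)$ be the number of far coordinates. We define
\[
\Phi(x) := \norm{x-y}^2 - (2M+7) N(x).
\]
Let $X_S$ be the set of points $x$ with $\Phi(x) \leq S$ whose far coordinates are all integers, and let $Q_S := \conv(X_S)$. A far coordinate has $|x_j - y_j| \geq M$, so $\Phi(x) \geq \norm{x-y}^2/\alpha$. This gives the third condition of~\eqref{eq:chain}, and the first is clear. Since $\Phi$ is lower semicontinuous, $X_S$ and $Q_S$ are compact.

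For the second condition, take $x \in X_S$, a disjunction, and $c \in \R^n$. Let $I$ be given by Lemma~\ref{lemma:basis}. The coordinates in $I$ are fractional, hence not far, so $|x_j - y_j| \leq M+1$ for $j \in I$. Let $w$ equal $x-y$ on $I$ and zero elsewhere, so that $\norm{w} \leq (M+1)\sqrt t$. With $\tau = 1$, we obtain $q = x+\delta \in \bigcup_i T_i$ such that $c^T q \geq c^T x$. By~\eqref{eq:move} and~\eqref{eq:increase},
\[
\norm{q-y}^2 \leq \norm{x-y}^2 + \kappa.
\]
Let $I' \subseteq I$ index the coordinates that became far. The point $q$ is a convex combination of the points $q'$ obtained by rounding each of these coordinates up or down. They remain far, so $N(q') = N(x) + |I'|$. Since $|q_j - y_j| \leq M+3$ for $j \in I'$, each rounding adds at most $2M+7$ to the squared distance to $y$. Hence $\Phi(q') \leq \Phi(x) + \kappa$, so $q' \in X_{S+\kappa}$ and $q \in Q_{S+\kappa}$.

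Thus $Q_{S+\kappa} \cap \bigcup_i T_i$ surrounds $x$. By Lemma~\ref{lemma:sep}, the convex set $(Q_{S+\kappa})^1$ contains $X_S$, and therefore $Q_S$.
\end{proof}

\subsection{Several rounds with many rows}

When $t$ is much larger than $\ln m$, the term in $\sqrt t$ ruins Proposition~\ref{prop:few}. In that range, however, $\rho(t,m)^2$ is close to $\lambda/2$, so we can ignore the number of rows. We need a rounding that keeps the constant of~\eqref{eq:hoeffding} while almost preserving two linear forms. This is close in spirit to Bansal's combination of iterated and randomized rounding~\cite{Bansal}. We obtain it by minimizing a power of Raghavan's pessimistic estimator~\cite{Raghavan}.

\begin{lemma}
Let $m \geq 2$ closed convex sets $T_1, \ldots, T_m$ cover $\{0,1\}^n$. Let $x \in [0,1]^n$, let $c, w \in \R^n$ with $\norm{w}_\infty \leq 1$, and let $K \geq 3$ be an integer. There exists $q \in [0,1]^n \cap \bigcup_i T_i$ such that
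\[
c^T(q-x) \geq 0, \qquad w^T(q-x) \leq K, \qquad
\norm{q-x} \leq r_K := \sqrt{\frac{K}{K-2} \cdot \frac{\lambda}{2}} + \sqrt K.
\]
\label{lemma:estimator}
\end{lemma}
\begin{proof}
Let $Y$ be the set of points of $[0,1]^n$ that satisfy the first two conditions. Suppose, by contradiction, that every compact convex set $Y \cap T_i$ is disjoint from $B(x,r_K)$. Then there are unit vectors $a^i$ such that ${a^i}^T(q-x) > r_K$ on $Y \cap T_i$. After a small perturbation, we may assume that $a^1$ has no zero entry. We construct an integer point of $Y$ that violates all these inequalities.

Let $p := K/(K-2)$ and $\beta := \sqrt{8p\lambda}$. For $u \in [0,1]^n$ with randomized rounding $V$, define
\[
F_i(u) := \left( \E\, e^{\beta {a^i}^T (V-x)} \right)^{1/p}
= \prod_j \left( (1-u_j) e^{-\beta a^i_j x_j} + u_j e^{\beta a^i_j (1-x_j)} \right)^{1/p}.
\]
Let $u$ minimize $F := \sum_i F_i$ over the points of $[0,1]^n$ with $c^T u = c^T x$ and $w^T u = w^T x$. By Jensen's inequality and~\eqref{eq:hoeffding},
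\[
e^{\beta {a^i}^T(u-x)/p} \leq F_i(u) \leq F(x) \leq m \, e^{\beta^2/(8p)},
\]
so ${a^i}^T(u-x) \leq p\lambda/\beta + \beta/8 = \sqrt{p\lambda/2}$ for all $i$.

We claim that the set $I$ of fractional coordinates of $u$ has size at most $K$. Let $g^i \in \R^I$ be the gradient of $\ln F_i$ in these coordinates. Each factor of $F_i$ is the $p$th root of an affine function of one variable, so $\partial_j g^i_j = -p (g^i_j)^2$. The Hessian of $F$ in the coordinates $I$ is therefore $G - p\Lambda$, where
\[
G := \sum_i F_i(u) \, g^i {g^i}^T
\]
and $\Lambda$ is the diagonal part of $G$. The diagonal entries are positive because $a^1$ has no zero entry. Since $u$ is a minimizer, $G - p\Lambda$ is positive semidefinite on a subspace of $\R^I$ of codimension at most two. Thus the positive semidefinite matrix $\Lambda^{-1/2} G \Lambda^{-1/2}$ has at least $|I|-2$ eigenvalues that are at least $p$. Its trace is $|I|$, so $p(|I|-2) \leq |I|$, i.e., $|I| \leq K$.

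Finally, round each $u_j$ with $j \in I$ up if $c_j \geq 0$, and down otherwise. The resulting point $z \in \{0,1\}^n$ belongs to $Y$, and $\norm{z-u} \leq \sqrt K$. Hence ${a^i}^T(z-x) \leq r_K$ for all $i$. So $z$ lies in no $T_i$, a contradiction.
\end{proof}

\begin{proposition}
For all $k$, $t$, $m \geq 2$ and every integer $K \geq 3$, we have $D_k(t,m)^2 \leq k \, (r_K^2 + 2K)$. The same holds when $k=1$ or $t=1$.
\label{prop:many}
\end{proposition}
\begin{proof}
Fix $y \in [0,1]^n$, and let $Q_S := [0,1]^n \cap B(y,\sqrt S)$ and $\kappa := r_K^2 + 2K$. For $x \in Q_S$, we apply Lemma~\ref{lemma:estimator} with $w = x-y$. By~\eqref{eq:increase}, the resulting point lies in $Q_{S+\kappa}$, so $Q_{S+\kappa} \cap \bigcup_i T_i$ surrounds $x$. Hence~\eqref{eq:chain} holds with $\alpha = 1$.
\end{proof}

\subsection{The maximum depth}

We now combine the upper bounds, and construct formulations that match them.

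\begin{theorem}
For all $k \geq 1$ and $3 \leq m \leq 2^t$,
\[
\sqrt k \, \big( \rho(t,m) - O(\varepsilon_m) \big)
\; \leq \; D_k(t,m) \; \leq \;
\left( 1 + O\big( (\ln m)^{-1/5} \big) \right) \sqrt k \, \rho(t,m).
\]
Moreover, $D_1(t,m) = \rho(t,m) + O(\varepsilon_m)$.
\label{thm:main}
\end{theorem}
\begin{proof}
Write $\rho := \rho(t,m)$, and recall that $\lambda/3 \leq \rho^2 \leq \lambda/2$. If $t \leq \lambda^{6/5}$, Proposition~\ref{prop:few} with $M = \ceil{\lambda^{1/5}} + 8$ gives $D_k(t,m)^2 \leq k(\rho^2 + O(\lambda^{4/5}))$. If $t > \lambda^{6/5}$, Proposition~\ref{prop:many} with $K = \ceil{\lambda^{1/3}} + 2$ gives $D_k(t,m)^2 \leq k(\lambda/2 + O(\lambda^{2/3}))$, and $\lambda/2 \leq \rho^2 + \lambda^{4/5}$ by~\eqref{eq:R}. This proves the upper bound.

For the lower bound, we take $N$, $\theta$, $\mathcal{C}$ and $f$ from Lemma~\ref{lemma:code}. We use one variable $x_0$ and $k$ blocks $x^1, \ldots, x^k \in \R^N$. For $l = 0, \ldots, k$, let
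\[
P_l := \Big\{ (x_0, x^1, \ldots, x^k) \; : \; x_0 + \sum_{j > l} f(x^j) \leq (k-l)\,\theta \Big\},
\]
and let $P := P_0$. The half-spaces $a^T(x^l - \frac12\one) \geq \theta$, for $a \in \mathcal{C}$, form a $(t,m)$-disjunction. On each of them, $f(x^l) \geq \theta$. Since $P_l$ is convex, it follows that $(P_{l-1})^1 \subseteq P_l$. Therefore $P^k \subseteq P_k$, i.e., the cut $x_0 \leq 0$ is obtained in $k$ rounds. The inequalities that define $P$ have normal vectors of length $\sqrt{kN+1}$. For small $\eta > 0$, the cut removes the point $(\eta, \frac12\one, \ldots, \frac12\one)$, whose depth tends to
\[
\frac{k\theta}{\sqrt{kN+1}} \geq \sqrt k \, \frac{\theta}{\sqrt{N+1}} \geq \sqrt k \, \big(\rho - O(\varepsilon_m)\big).
\]
The last claim follows from this bound and Proposition~\ref{prop:one}.
\end{proof}

Allowing more than $2^t$ terms does not help. Indeed, Proposition~\ref{prop:few} with $M = \ceil{t^{1/4}} + 8$, together with the lower bound for $m = 2^t$, gives
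\[
D_k(t,m) = \left(1 + O(t^{-1/4})\right) \frac{\sqrt{kt}}{2} \qquad \text{for all } m \geq 2^t.
\]

Theorem~\ref{thm:main} lets us compare the three parameters. For a fixed large $m$, using more than $\log_2 m$ rows increases the maximum depth by a factor of at most $\sqrt{2\ln 2} + o(1) \approx 1.18$. Doubling the number of rounds gains a factor of about $\sqrt 2$. To gain as much in a single round, one must roughly square the number of terms.

\section{Corner polyhedra}
\label{sect:corner}

We now consider a simple pointed cone $P = \{x \in \R^n : Ax \leq b\}$, whose integer hull is a corner polyhedron in the sense of Gomory~\cite{Gomory}. By Theorem~\ref{thm:facets}, its depth is at most $\sqrt{\frac12\ln n} + o(1)$. We show that $n$ can essentially be replaced by the logarithm of the determinant. Randomized rounding then violates some constraints. We repair them with short relations in the group $\Z^n/A\Z^n$, found by a pigeonhole argument of the type used in~\cite{ES,Gomory}.

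\begin{theorem}
Let $A \in \Z^{n \times n}$ be nonsingular, $b \in \R^n$, $P := \{x : Ax \leq b\}$ and $\nu := \min\{n, \log_2 |\det A|\}$. Then
\[
\depth_P(P_I) \leq \sqrt{\tfrac12 \ln(2\nu+2)} + 3.
\]
\label{thm:corner}
\end{theorem}
\begin{proof}
Let $\theta := \sqrt{\frac12\ln(2\nu+2)} > \frac12$, let $a^i$ be the $i$th row of $A$, and let $\sigma_i := \norm{a^i} \geq 1$. We claim that for every $\mu \in \R^n$ with positive entries, there exists $z \in P \cap \Z^n$ such that
\begin{equation}
\mu^T(b - Az) \leq (\theta+3) S, \qquad \text{where } S := \mu^T\sigma.
\label{eq:claim}
\end{equation}

We order the rows so that $\mu_1 \leq \cdots \leq \mu_n$. We scan them in this order, and add $i$ to a set $I$ whenever the subset sums of $\{e_j : j \in I \cup \{i\}\}$ are distinct modulo $A\Z^n$. Then $2^{|I|} \leq |\det A|$, so $|I| \leq \nu$. If $i \notin I$, two of these sums coincide, and exactly one of them involves $e_i$. Hence $e_i - v^i \in A\Z^n$ for some $v^i \in \{-1,0,1\}^n$ supported on $\{j \in I : j < i\}$.

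Let $W := S/(2\nu+2)$. Define $r \in \R^n$ by $r_j := W/\mu_j$ for $j \in I$, and $r_j := 0$ otherwise. Let $y$ solve $\floor{b} - Ay = \theta\sigma + r$, let $V$ be its randomized rounding, and let
\[
s := \floor{b} - AV \in \Z^n, \qquad \xi_i := \max\{0, \, {a^i}^T(V-y) - \theta\sigma_i\}.
\]
Observe that $s \geq r - \xi$. By~\eqref{eq:hoeffding},
\[
\E\,\mu^T\xi \leq S \int_\theta^\infty e^{-2u^2} du \leq S\,\frac{e^{-2\theta^2}}{4\theta} \leq \frac W2,
\]
so $\mu^T\xi > W$ with probability at most $\frac12$. Since $\norm{A^T\mu} \leq S$, we have $\mu^T A(y-V) > S$ with probability at most $e^{-2}$. We fix an outcome in which neither happens. Then $\mu^T\xi \leq W$ and $\mu^T s \leq (\theta+1)S + \nu W$.

We now repair the negative entries by setting
\[
s' := s + \sum_{i \notin I} \max\{0,-s_i\} \, (e_i - v^i).
\]
Since $s' - s \in A\Z^n$, we have $s' = \floor{b} - Az$ for some $z \in \Z^n$. Clearly $s'_i \geq 0$ for $i \notin I$. For $j \in I$, the bound $\max\{0,-s_i\} \leq \xi_i$ and the ordering give
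\[
s'_j \geq r_j - \sum_{i \geq j} \xi_i \geq r_j - \frac{\mu^T\xi}{\mu_j} \geq 0.
\]
Hence $z \in P$. The ordering also gives $\mu^T(e_i - v^i) \leq (\nu+1)\mu_i$, so
\[
\mu^T s' \leq (\theta+1)S + (2\nu+1)W \leq (\theta+2)S.
\]
Adding $\mu^T(b - \floor{b}) \leq S$ proves~\eqref{eq:claim}.

Finally, let $x$ have depth greater than $\theta+3$, so that $b - Ax \geq (\theta+3)\sigma$. Write any $c \in \R^n$ as $A^T\mu$. If $\mu \geq 0$, we apply~\eqref{eq:claim} to $\mu + \eta\one$ with $\eta > 0$, and obtain $z \in P \cap \Z^n$ with $\mu^T(b-Az) \leq (\mu + \eta\one)^T(b-Ax)$. Letting $\eta \to 0$ shows that $\sup\{c^T z : z \in P \cap \Z^n\} \geq c^T x$. If some $\mu_i < 0$, the supremum is infinite, because $c^T z$ increases along the integer ray $-|\det A| \, A^{-1} e_i$ of $P$. Thus $P \cap \Z^n$ surrounds $x$, and Lemma~\ref{lemma:sep} applies.
\end{proof}

Depth can only decrease when the formulation shrinks. So Theorem~\ref{thm:corner} bounds the depth of every cut derived from this corner, on any full-dimensional formulation that it relaxes.

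The matching example uses the Haar matrix, and we claim no novelty for the construction. Kunisky~\cite{Kunisky} used the same path argument for discrepancy lower bounds. In a closely related result, Lian, Wang and Xue~\cite{LWX} give simplices in dimension $n = 2^d$ whose covering radius exceeds that of their difference body by a factor of order $\sqrt{\log n}$.

\begin{proposition}
For $n = 2^d$ and $\eta > 0$, there is a cone as in Theorem~\ref{thm:corner} with $|\det A| = 2^n$ and $\depth_P(P_I) \geq \frac12\sqrt{d+4} - \eta$.
\label{prop:haar}
\end{proposition}
\begin{proof}
Consider a complete binary tree with $n$ leaves. We use a variable $x_0$, and a variable $x_v$ for each of the $n-1$ internal nodes. Each leaf gives the inequality
\[
2x_0 + \sum_v \pm\left(x_v - \tfrac12\right) \leq 2 + \frac d2 - \eta.
\]
The sum is over the $d$ internal nodes on the path from the root to that leaf, and the sign is positive where the path turns right. Given an integer point, follow the path that turns right exactly when $x_v \geq 1$. Each term of the corresponding sum is at least $\frac12$, so every integer point of $P$ has $x_0 \leq 0$. This cuts off the points with $x_v = \frac12$ for all $v$ and $x_0 > 0$. As $x_0 \to 0$, their depth tends to $(2 + \frac d2 - \eta)/\sqrt{d+4}$, for $\eta$ small.

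The columns of $A$ are orthogonal. That of $x_0$ has squared norm $2^{d+2}$, and those of the $2^j$ nodes at level $j$ have squared norm $2^{d-j}$. Hence
\[
2\log_2|\det A| = d + 2 + \sum_{j=0}^{d-1} (d-j)2^j = 2n. \qedhere
\]
\end{proof}

Over all dimensions, the largest depth of a corner polyhedron with $|\det A| \leq \Delta$ thus lies between $\frac12\sqrt{\log_2\log_2\Delta}$ and $\sqrt{\frac12\ln\log_2\Delta} + O(1)$, for $\Delta \geq 4$. The ratio of these bounds tends to $\sqrt{2\ln 2} < 1.18$.

\section{Conclusion}
\label{sect:conclusion}

On full-dimensional formulations and for large $m$, one function $\rho$ describes both how deep the integer hull of a polyhedron with $m$ facets can be, and how deep $m$-term disjunctions can cut in any number of rounds. Several questions remain.

Theorem~\ref{thm:main} is asymptotic in $m$, and its formula is not exact for small $m$. For instance, split cuts approach depth $1$~\cite{PY}, while $\rho(1,2) = \frac12$. It would be useful to know $D_k(2,3)$ and $D_k(2,4)$, which cover triangles and quadrilaterals. We also do not know whether $D_k(t,m)/\sqrt k - \rho(t,m)$ tends to zero uniformly in $k$.

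For corner polyhedra, the leading constant is open. The cones of Theorem~\ref{thm:facets} have linearly dependent facet normals, so they do not settle it. We suspect that the example of Proposition~\ref{prop:haar} is asymptotically optimal.

Finally, all our upper bounds rely on the lattice having an orthonormal basis. When $P$ is not full-dimensional, they would have to depend on the lattice in its affine hull, and we leave this case open.

\end{document}
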